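# A Direct Proof for the Weighted Bayes Rule of Lazy Fully Probabilistic Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lazy fully probabilistic design learns from past closed-loop data by a weighted Bayes rule. Kárný, Macek and Guy stated that, with suitable weights, this rule asymptotically gives the posterior that the standard rule gives on ideal data. This note proves a precise version by estimating the ratio of the two posteriors directly, with one elementary inequality and no law of large numbers. The ideal data are drawn at the realised histories. If the log-ratio of the ideal to each model is bounded and the weights at time $t$ are uniformly $o(t/\ln^2t)$, the posterior odds agree almost surely up to a factor $e^{o(t)}$. If the family of log-models is also totally bounded, the posterior densities agree uniformly in the same sense. The published statement assumes only the bound on the log-ratio. Counterexamples show that the other qualifications cannot be dropped.

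**Keywords:** decision making, lazy learning, weighted Bayes rule, importance weights.

## 1 Introduction

Fully probabilistic design (FPD) expresses the aim of a decision maker by an ideal probability density (pd) of the closed-loop behaviour [10]. The lazy FPD [11, 8] avoids optimisation over strategies. It fits a simple closed-loop model to past records, weighted by their agreement with the ideal, and reads the decision rule from this model. Related weighting is used to transfer decision policies [16].

The theoretical support for the method is Proposition 1 of [11]. It asserts that weighted learning from actual data and standard learning from ideal data asymptotically give the same posterior pd. Its proof splits the weighted log-likelihood into Kullback-Leibler divergences and innovations, removes the innovations by a martingale law of large numbers, and infers concentration on the minimisers of the mean divergence. A separate analysis of the standard rule [2] completes the comparison.

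I know of no other proof of that proposition. The closest results also work through the minimisers of a risk, in the tradition of Berk [3]. Importance-weighted likelihoods were studied in [13]. Concentration of the corresponding posteriors is proved in [14] under a Glivenko-Cantelli hypothesis. Weighted risk minimisation from adaptively collected data, with growing weights, is analysed by chaining in [4]. General Gibbs posteriors with dependent data are treated in [12], under hypotheses that control the deviation of the loss from its limit.

The proof below compares the two posteriors directly. Apart from normalisation, the logarithm of their ratio is a sum of conditionally centred terms, and one exponential moment bounds it. The comparison needs no law of large numbers, no Jensen inequality, no minimisers and no theory of the standard rule. Concentration on minimisers follows as a corollary. The tools are classical: the auxiliary sample is a tangent sequence in the sense of decoupling theory [5], the moment estimate is the one behind the inequalities of Azuma and Freedman [1, 6], and finite covers go back to Wald [15].

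Taken verbatim, the proposition of [11] is false, so what is proved here is a corrected version. Section 2 recalls the weighted rule, Section 3 makes the claim precise and Section 4 proves it. Section 5 shows that each correction is needed, and Section 6 concludes.

Throughout, $d^\tau=(d_0,\ldots,d_\tau)$, where $d_0$ is an initial condition. Sums and products over $\tau$ run from $1$ to $t-1$. All mappings are measurable, essential bounds refer to the measure defining the pds, and "a.s." means almost surely.

## 2 Weighted Learning in the Lazy FPD

The closed loop generates records $d_\tau$ with pds $\mathsf C_\tau(d_\tau|d^{\tau-1})$. At time $t$, the decision maker uses an ideal pd $\mathsf I_t(d_\tau|d^{\tau-1})$, models $\mathsf M_t(d_\tau|d^{\tau-1},\theta)$ and a prior pd $\mathsf P(\theta)>0$, $\theta\in\boldsymbol\theta$. The mappings $\mathsf I_t,\mathsf M_t$ are non-random and may change with $t$. No stationarity is assumed, and the ideal need not belong to the model class.

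The weighted Bayes rule of [11] is

$$
\mathsf P_t(\theta)\propto\mathsf P(\theta)\prod_\tau\mathsf M_t(d_\tau|d^{\tau-1},\theta)^{W_\tau},
\qquad
W_\tau=\frac{\mathsf I_t(d_\tau|d^{\tau-1})}{\mathsf C_\tau(d_\tau|d^{\tau-1})}. \tag{1}
$$

Records with zero weight are skipped. Wherever the ideal pd is positive, put

$$
f_\tau(d,\theta)=\ln\frac{\mathsf I_t(d|d^{\tau-1})}{\mathsf M_t(d|d^{\tau-1},\theta)},
\qquad
\mathsf H_\tau(\theta)=\int\mathsf I_t(d|d^{\tau-1})f_\tau(d,\theta)\,\mathrm dd. \tag{2}
$$

The dependence of $W_\tau,f_\tau,\mathsf H_\tau$ on $t$ and on the history is suppressed.

## 3 Questions Connected with the Claim

**i) Which data are ideal?** At each realised history $d^{\tau-1}$, draw a record $d^*_\tau$ from the ideal pd. The two samples then have the joint pd $\prod_\tau\mathsf C_\tau(d_\tau|d^{\tau-1})\mathsf I_t(d_\tau^*|d^{\tau-1})$. The ideal samples for different $t$ may be coupled arbitrarily. The standard Bayes rule gives

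$$
\mathsf P^*_t(\theta)\propto\mathsf P(\theta)\prod_\tau\mathsf M_t(d^*_\tau|d^{\tau-1},\theta). \tag{3}
$$

This reading matches the proof in [11], whose divergences $\mathsf H_\tau$ are also evaluated at the realised histories. For an ideal loop that generates its own histories, the claim can fail (Example 1).

**ii) When are two posteriors asymptotically the same?** Here it means that their ratio is $e^{o(t)}$, which is the scale of the analysis in [11]. Every set that one posterior discards exponentially fast is then discarded by the other at the same rate, provided the agreement is uniform in $\theta$. Agreement in total variation can fail (Example 4).

**iii) Which assumptions are needed?**

- **A1.** For each $\theta$, there is $K(\theta)\in(0,\infty)$ such that $|f_\tau(d,\theta)|\le K(\theta)$ essentially, for all $\tau<t$.
- **A2.** $\mathsf I_t\le B_t\mathsf C_\tau$ for all $\tau<t$, with constants $B_t=o(t/\ln^2t)$.
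- **A3.** For each $\delta>0$, finitely many sets, called cells, cover $\boldsymbol\theta$ so that $\mathsf M_t(\cdot|\cdot,\theta)\le e^\delta\mathsf M_t(\cdot|\cdot,\theta')$ whenever $\theta,\theta'$ share a cell. This is required for all $\tau<t$, wherever $\mathsf I_t>0$.

A1 is the hypothesis of [11]. The other two fill gaps in the argument given there.

That argument treats the innovations as bounded, which requires control of the weights. A2 supplies such control, and admits both bounded and almost linearly growing weights.

The argument also passes from convergence at each $\theta$ to concentration of the posterior, which requires some uniformity in $\theta$. A3, total boundedness of the log-models, supplies it. It holds for finite $\boldsymbol\theta$, and for compact $\boldsymbol\theta$ when $\ln\mathsf M_t$ is equicontinuous in $\theta$. Examples 2 and 3 show that neither A2 nor A3 can be omitted.

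## 4 Answers to the Questions

Factors independent of $\theta$ cancel in normalisation, so (1)–(3) give

$$
\mathsf P_t(\theta)\propto\mathsf P_t^*(\theta)\,e^{-S_t(\theta)},
\qquad
S_t(\theta)=\sum_\tau\big[W_\tau f_\tau(d_\tau,\theta)-f_\tau(d^*_\tau,\theta)\big]. \tag{4}
$$

Replacing $f_\tau(d_\tau^*,\theta)$ by $\mathsf H_\tau(\theta)$ in (4) replaces $\mathsf P_t^*$ by

$$
\mathsf Q_t(\theta)\propto\mathsf P(\theta)\,e^{-(t-1)\bar{\mathsf H}_t(\theta)},
\qquad
\bar{\mathsf H}_t=\frac1{t-1}\sum_\tau\mathsf H_\tau .
$$

**Proposition 1 (On the Agreement of the Posteriors)** *Let A1 and A2 hold.*

*i) For each $\theta$, $S_t(\theta)=o(t)$ a.s. Thus the odds of any two given parameter values under $\mathsf P_t$ and under $\mathsf P_t^*$ agree a.s. up to a factor $e^{o(t)}$.*

*ii) If A3 also holds, then*

$$
\sup_{\theta\in\boldsymbol\theta}\left|\ln\frac{\mathsf P_t(\theta)}{\mathsf P^*_t(\theta)}\right|=o(t)\quad\text{a.s.}
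$$

*Both statements remain true with $\mathsf Q_t$ in place of $\mathsf P_t^*$.*

**Proof** i) Fix $\theta$ and write $K=K(\theta)$, $v=B_t+1$. Let $X_\tau$ be the summand in (4), and let $\mathsf E_\tau$ denote expectation given both samples before time $\tau$.

Since $W_\tau\mathsf C_\tau=\mathsf I_t$, the two terms of $X_\tau$ have the same conditional mean. They are conditionally independent, with second moments at most $B_tK^2$ and $K^2$. Hence

$$
\mathsf E_\tau X_\tau=0,\qquad\mathsf E_\tau X_\tau^2\le vK^2,\qquad|X_\tau|\le vK. \tag{5}
$$

Put $\sigma_t=K\sqrt{vt}$. For large $t$, A2 gives $v\le t$, so $|X_\tau|\le\sigma_t$. The inequality $e^x\le1+x+x^2$, valid for $|x|\le1$, yields $\mathsf E_\tau e^{\pm X_\tau/\sigma_t}\le1+1/t$. Conditioning successively,

$$
\mathsf E\,e^{\pm S_t/\sigma_t}\le(1+1/t)^{t-1}<e .
$$

The series $\sum_t t^{-2}e^{|S_t|/\sigma_t}$, taken over these $t$, therefore has a finite mean. So a.s. its terms are eventually below $1$, that is,

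$$
|S_t(\theta)|\le2K\sqrt{(B_t+1)\,t}\,\ln t=o(t).
$$

ii) The same argument with $f_\tau$ replaced by $1$ gives $\sum_\tau W_\tau=t+o(t)$ a.s. Within a cell of A3, $S_t$ thus varies by at most $\delta\sum_\tau(W_\tau+1)=2\delta t+o(t)$. Apply i) to one point of each cell and let $\delta\to0$ along a sequence. This gives $s_t=\sup_\theta|S_t(\theta)|=o(t)$ a.s. The normaliser in (4) lies between $e^{-s_t}$ and $e^{s_t}$, so $|\ln(\mathsf P_t/\mathsf P_t^*)|\le2s_t$.

Finally, replacing $f_\tau(d^*_\tau,\theta)$ by its conditional mean $\mathsf H_\tau(\theta)$ preserves (5) and the bound within cells. This proves the statements on $\mathsf Q_t$. □

Part i) also holds if A2 is replaced by what the proof in [11] actually uses, namely $W_\tau\mathsf C_\tau=\mathsf I_t$ and boundedness of the product $W_\tau f_\tau$. After enlarging $K$, (5) is then valid with $v=2$.

The concentration asserted in [11] now follows without further probabilistic work.

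**Corollary 1 (Concentration on the Minimisers)** *Let A1–A3 hold, with cells of positive prior probability. Then, for each $\varepsilon>0$, both $\mathsf P_t$ and $\mathsf P^*_t$ a.s. assign probability at most $e^{-\varepsilon t+o(t)}$ to the set*

$$
\boldsymbol\theta_{t,\varepsilon}=\{\theta:\ \bar{\mathsf H}_t(\theta)\ge\inf\bar{\mathsf H}_t+\varepsilon\}.
$$

**Proof** Fix $\delta>0$ and let $p>0$ be the least prior probability of a cell. On some cell, $\bar{\mathsf H}_t\le\inf\bar{\mathsf H}_t+\delta$. Hence $\mathsf Q_t$ gives $\boldsymbol\theta_{t,\varepsilon}$ probability at most $p^{-1}e^{-(t-1)(\varepsilon-\delta)}$. By Proposition 1, both posteriors are uniformly within a factor $e^{o(t)}$ of $\mathsf Q_t$, and $\delta$ is arbitrary. □

The proof of Proposition 1 bounds each $t$ separately. It therefore applies also to a freely running ideal loop, for which $\mathsf C_\tau=\mathsf I_t$ and $W_\tau=1$. Under A1 and A3, the standard posterior of that loop is $e^{o(t)}\mathsf Q_t$, with $\mathsf Q_t$ evaluated along the loop's own trajectory. In particular, part ii) holds for this posterior too whenever the divergences $\mathsf H_\tau$ do not depend on the history.

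## 5 Illustrative Examples

A1 holds in all four examples. In Examples 1, 2 and 4, the records are binary, $\mathsf M_t(1|\cdot,\theta)=\theta$, and the prior is uniform on $\boldsymbol\theta=\{1/3,2/3\}$.

**Example 1 (A freely running ideal loop).** Let the actual records be independent with $\mathsf C_\tau(1|\cdot)=1/5$. Let the ideal be the Markov chain with $\mathsf I(1|0)=1/4$ and $\mathsf I(1|1)=7/8$. A2 and A3 hold, and

$$
\mathsf H_\tau(1/3)-\mathsf H_\tau(2/3)=\big(2\,\mathsf I(1|d_{\tau-1})-1\big)\ln2 .
$$

Along the actual data, the mean of $\mathsf I(1|d_{\tau-1})$ tends to $\frac45\cdot\frac14+\frac15\cdot\frac78=\frac38<\frac12$. By Corollary 1, $\mathsf P_t(1/3)\to1$. In the freely running ideal chain, the frequency of ones tends to $2/3$, so its standard posterior concentrates on $\theta=2/3$.

The weights correct the transitions but not the frequencies of the histories. This effect is well known in off-policy learning [9].

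**Example 2 (A2 cannot be omitted).** Let $\mathsf I(1|\cdot)=2/3$ and $\mathsf C_\tau(1|\cdot)=1/[(\tau+2)\ln^2(\tau+2)]$. The latter probabilities are summable, so a.s. only finitely many ones occur. Each zero has weight at least $1/3$ and multiplies the odds of $\theta=1/3$ by at least $2^{1/3}$. Thus $\mathsf P_t(2/3)\to0$ exponentially fast, while $\mathsf P^*_t(2/3)\to1$.

Here one may take $B_t=O(t\ln^2t)$. The growth permitted by A2 is therefore optimal up to logarithmic factors.

**Example 3 (A3 cannot be omitted).** The construction is in the spirit of [7]. Let the actual records be independent and uniform on $[0,16)$. Let $\mathsf I=1/2$ on $[0,1)$ and $\mathsf I=1/30$ on $[1,16)$. The weights are bounded and equal $8$ on $[0,1)$.

Take $\boldsymbol\theta=\{0,1,2,\ldots\}$, $\mathsf P(k)=1/[(k+1)(k+2)]$ and $\mathsf M(\cdot|0)=\mathsf I$. For $k\ge1$, let $\mathsf M(d|k)=\mathsf I(d)$ outside $[0,1)$. On $[0,1)$, let $\mathsf M(d|k)/\mathsf I(d)$ be $3/2$ if the $k$-th binary digit of $d$ is one, and $1/2$ otherwise.

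Consider the first $m$ records falling in $[0,1)$. The probability that no position $1\le k\le3^m$ carries a one in all of them is

$$
(1-2^{-m})^{3^m}\le e^{-(3/2)^m},
$$

which is summable. So a.s. such a $k$ exists for all large $m$. Its weighted odds against $0$ are at least $(3/2)^{8m}/(3^m+2)^2$. Since $(3/2)^8>9$ and $m/t\to1/16$, it follows that $\mathsf P_t(0)\to0$ exponentially fast, although $0$ is the only minimiser of $\bar{\mathsf H}_t$.

For the standard rule, let $O_t$ be the odds of $\{k\ge1\}$ against $0$. The number $\rho=\int\mathsf I\,(\mathsf M(\cdot|k)/\mathsf I)^{3/4}$ is the same for all $k\ge1$, and $\rho<1$ by strict concavity. Subadditivity of $x^{3/4}$ gives

$$
\mathsf E\,O_t^{3/4}\le\rho^{t-1}\sum_{k\ge1}(2\mathsf P(k))^{3/4}.
$$

This is summable in $t$, so $\mathsf P_t^*(0)\to1$ a.s.

**Example 4 (No agreement in total variation).** Let $\mathsf C_\tau$ and $\mathsf I$ both describe a fair coin, so that A2 and A3 hold. The log-odds under $\mathsf P_t$ and $\mathsf P_t^*$ are independent symmetric random walks. By the central limit theorem, with probability tending to $1/2$ they have opposite signs and moduli above $t^{1/4}$. On this event, the total variation distance of the posteriors tends to $1$.

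## 6 Concluding Remarks

The weighted rule works because of the identity $W_\tau\mathsf C_\tau=\mathsf I_t$. It makes a weighted actual record and an ideal record contribute equally, in conditional mean, to the log-posterior. Under A1–A3, one moment estimate turns this into uniform agreement of the posteriors up to $e^{o(t)}$.

As in the proposition of [11], $\mathsf C_\tau$ is the true closed-loop pd, whereas an implementation has to estimate it.

**Open problems:** i) The effect of estimating $\mathsf C_\tau$ from the same closed-loop data is not covered. ii) It remains to characterise the misspecified model classes for which weighted learning also agrees with a freely running ideal loop.
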